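# Expectation Propagation at Zero Mean: Self-Averaging and Weak Recovery in Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the observations hide the signs of $Ax$, GAMP and S-AMP have an uninformative fixed point with zero mean. We determine when the corresponding stationary point of the moment-constrained Gibbs free energy agrees with it. We consider real models with a Gaussian prior, a left-invariant matrix with bounded spectrum, and a log-likelihood that is concave in the intensity and obeys a moment bound. The zero-mean stationary point is then unique and solves a convex program. Up to the weak recovery threshold of spectral methods, its cavity precisions converge to the S-AMP value. Above this threshold they are not close to any scalar, and its covariance matrix yields an estimate correlated with the signal. For noiseless iid Gaussian measurements with sampling ratio $\alpha<1$, the program is PhaseLift with a log-determinant term, and the transition occurs at the information-theoretic limit $\alpha=1/2$. Without this term, the overlap with the signal vanishes for all $\alpha<0.675$.

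## I. Introduction

Expectation propagation (EP) [1], [2] approximates a posterior by a Gaussian and keeps one variance parameter per factor. Its fixed points are the stationary points of the Gibbs free energy under first- and second-moment constraints. Çakmak, Winther and Fleury [3] argued by free probability that, in large non-linear observation models, the cavity precisions of EP can be replaced by a scalar. This gives S-AMP for invariant matrices and GAMP [4] for iid Gaussian matrices.

A non-linear channel can hide the sign of its input, as in phase retrieval. The posterior is then symmetric, and S-AMP has a zero-mean fixed point that says nothing about the signal. The Gibbs free energy also has a zero-mean stationary point, which comes with a full covariance matrix. Do the two agree, or does this covariance know the signal?

We answer this for a Gaussian prior, left-invariant matrices, and a class of channels that includes the usual noise models of phase retrieval (Assumptions 1 and 2). The two points agree if and only if an explicit number $\theta$ is at most one. For $\theta>1$ the covariance has an eigenvalue proportional to the dimension and a macroscopic overlap with the signal, although the mean is zero.

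The reduction of EP to scalar cavity precisions was proved in [5] under freeness and boundedness hypotheses on the site precisions. Stability conditions for it were derived heuristically in [2], [6]. We assume nothing about the site precisions and locate the exact boundary at the zero-mean point.

The condition $\theta>1$ is the algorithmic weak recovery threshold predicted in [7]. Spectral estimators with a designed preprocessing function attain it, see [8] for Gaussian and [9] for invariant matrices. For noiseless Gaussian measurements, so does randomly initialized AMP [10]. The convex relaxation PhaseLift [11] recovers the signal exactly at a sufficiently large sampling ratio [12]. We show that it misses the weak recovery threshold, and that the entropy term of the Gibbs free energy closes the gap. To our knowledge, no relaxation of PhaseLift type was previously known to attain this threshold.

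Our proof compares the optimal values of a planted and an unplanted convex program, as Montanari and Sen [13] did for community detection. Condensed solutions of semidefinite relaxations were studied by statistical mechanics in [14]. We also use the Bethe Hessian of [15], whose informative eigenvalue was described there. We build its eigenvector by linearized message passing, an idea from [9], [16].

*Notations.* We write $(\cdot)^\dagger$ for the transpose, $|u|$ for the Euclidean norm and $\langle u_n\rangle=N^{-1}\sum_n u_n$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. On $[-\infty,\infty]$ we use the metric $\mathrm d(u,u')=|\arctan u-\arctan u'|$. Limits are in probability as $N,K\to\infty$ with $N/K\to\alpha\in(0,\infty)$, and "w.h.p." means with probability tending to one. The letter $L$ denotes constants independent of $N$.

## II. System Model and Review of S-AMP

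Let $x\sim N(0,I_K)$ be independent of $A\in\mathbb R^{N\times K}$, and let $z=Ax$. Given $z$, the observations $y_n\sim p(\cdot|z_n)$ are independent. Put $C=AA^\dagger$.

**Assumption 1.** $A=UB$, where $U$ is Haar orthogonal and independent of $B$. W.h.p. $\|C\|\le c_+$ for a constant $c_+$. Moreover $\operatorname{tr}C=N+O_P(\sqrt N)$, and the spectrum of $C$ converges weakly to the law of a random variable $\mathsf c$.

Let $Z\sim N(0,1)$ and $Y\sim p(\cdot|Z)$.

**Assumption 2.** For each $y$, $p(y|z)$ is a bounded function of $z^2$, positive for $z\ne0$, and its logarithm is concave in $z^2$. The normalized likelihood $f_y=p(y|\cdot)/\sup_zp(y|z)$ satisfies
$$-\log f_y(z)\le h(y)\bigl(1+z^{2k_0}+\bigl|\log|z|\bigr|\bigr)$$
for some $k_0\geq1$ and some function $h$ such that $h(Y)$ has all moments.

Examples are $y=z^2+W$ and $y=|z+W|$ with Gaussian noise $W$, and Poisson counts with mean proportional to $z^2$.

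Put $s(y)=E[Z^2|Y=y]$, $\mathsf s=s(Y)$ and $s_n=s(y_n)$. Then $E\mathsf s=E\mathsf c=1$. The threshold parameter is
$$\theta=\operatorname{Var}(\mathsf s)\operatorname{Var}(\mathsf c).\tag{1}$$

### A. The zero-mean equations

Let $\sigma_y(V)$ be the variance of the density
$$q_{y,V}(z)\propto f_y(z)e^{-Vz^2/2}.\tag{2}$$
By concavity, the values of $V$ for which (2) is normalizable form an open interval. On this interval $\sigma_y$ decreases from $\infty$ to $0$.

When all means vanish, the stationary-point equations of [3, Sec. III-A] become
$$\Sigma^{-1}=I+A^\dagger\operatorname{diag}(\lambda)A\succ0,\qquad \tau_n:=[\Sigma_z]_{nn}=\frac1{\lambda_n+V_n}=\sigma_{y_n}(V_n),\tag{3}$$
where $\Sigma_z=A\Sigma A^\dagger$. Here $\lambda_n$ is a site precision and $V_n$ is a cavity precision.

S-AMP replaces all $V_n$ by a scalar solving
$$V=1\big/\mathcal R_C\bigl(-V+V^2\langle\sigma_{y_n}(V)\rangle\bigr),\tag{4}$$
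where $\mathcal R_C$ is the R-transform of $C$. Since $\sigma_{y_n}(1)=s_n$ and $\mathcal R_C(0)\to1$, the value $V=1$ solves (4) in the limit for every $\theta$. This is the uninformative fixed point.

## III. The Gibbs Free Energy at Zero Mean

### A. The stationary point

Define
$$\phi_y(\tau)=\log(2\pi e\tau)+2\min\Bigl\{\int q\log\frac q{f_y}:\ q\text{ a density},\ \int z^2q=\tau\Bigr\},\tag{5}$$
and write $\phi_n=\phi_{y_n}$. Up to a constant, twice the Gibbs free energy at zero mean is
$$F(\Sigma)=\operatorname{tr}\Sigma-\log\det\Sigma+\sum_n\phi_n([A\Sigma A^\dagger]_{nn}).\tag{6}$$

**Proposition 1.** *Under Assumption 2, each $\phi_y$ is strictly convex or affine, and*
$$0\le\phi_y(\tau)\le Lh(y)(\tau^{k_0}+\tau^{-k_0}).\tag{7}$$
*If $A$ has no zero row, then (3) has exactly one solution, and its $\Sigma$ minimizes $F$.*

*Proof.* The minimum in (5) is attained by $q=q_{y,V}$ with $\sigma_y(V)=\tau$. Hence
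$$\phi_y'=1/\tau-V,\qquad\phi_y''=2/\operatorname{Var}_q(z^2)-1/\tau^2.$$
Let $q_0$ be the $N(0,\tau)$ density, and suppose $q\neq q_0$. Since $\log(q/q_0)$ is concave in $u=z^2$, the set where $q>q_0$ is an interval with endpoints $u_1<u_2$. It is bounded, because $u$ has the same mean under both densities. Integrating $(u-u_1)(u-u_2)(q-q_0)\le0$ gives $\operatorname{Var}_q(z^2)<2\tau^2$, so $\phi_y''>0$. If instead $q=q_0$, then $\log f_y$ is affine in $z^2$ and $\phi_y$ is affine.

The lower bound in (7) follows from $f_y\le1$ and the maximum entropy property of $q_0$. The upper bound follows by testing (5) with $q_0$. Thus $F$ is strictly convex and coercive, and $\nabla F=0$ is (3). ∎

### B. The large-system behavior

**Theorem 1.** *Under Assumptions 1 and 2, the solution of (3) satisfies $\operatorname{tr}\Sigma\le LN$ w.h.p., and the following hold.*

*a) If $\theta\le1$, then*
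$$\|\Sigma_z\|/N\to0,\qquad\langle\mathrm d(V_n,1)\rangle\to0.\tag{8}$$

*b) If $\theta>1$, there is a constant $\Delta>0$ such that w.h.p.*
$$z^\dagger\Sigma_zz\ge\Delta N^2,\qquad\min_{V\in[-\infty,\infty]}\langle\mathrm d(V_n,V)\rangle\ge\Delta.\tag{9}$$

The proof is in Appendices B and C.

Part b) gives weak recovery. Draw $\hat z\sim N(0,\Sigma_z)$ and put $\hat x=A^\dagger\hat z$. Then $|\hat x|^2=O_P(N)$, while $x^\dagger\hat x$ is conditionally Gaussian with variance at least $\Delta N^2$. So for each $\epsilon>0$, the absolute correlation of $\hat x$ and $x$ exceeds a positive constant with probability at least $1-\epsilon$.

Part b) also shows which step of the scalar reduction breaks. The argument in [3] reads $K^{-1}\operatorname{tr}\Sigma$ off the limiting spectrum of $\Sigma^{-1}$. By (9), a fixed fraction of this trace comes from one eigenvalue, which the limiting spectrum does not record.

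### C. Noiseless observations

For $y_n=|z_n|$, the last condition in (3) becomes $\tau_n=y_n^2$. These are the optimality conditions of
$$\text{minimize }\operatorname{tr}\Sigma-\log\det\Sigma\quad\text{subject to }[A\Sigma A^\dagger]_{nn}=y_n^2\ \text{ for all }n.\tag{10}$$

**Theorem 2.** *Let Assumption 1 hold, and let $C\succeq c_-I$ w.h.p. for a constant $c_->0$. Put $\theta=2\operatorname{Var}(\mathsf c)$. The solution of (10) satisfies (8) if $\theta\le1$, and (9) if $\theta>1$.*

The proof is in Appendix D.

### Example: the iid Gaussian case

Let $A$ have iid $N(0,1/K)$ entries, so that $\operatorname{Var}(\mathsf c)=\alpha$. For $\alpha<1$, Theorem 2 places the transition of (10) at $\alpha=1/2$. This is the information-theoretic limit for weak recovery [8]. PhaseLift omits the log-determinant from (10) and minimizes $\operatorname{tr}\Sigma$ over $\Sigma\succeq0$ under the same constraints.

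**Theorem 3.** *For this ensemble and noiseless observations, let*
$$\alpha<\tfrac12\bigl(3-\sqrt{9-2\pi}\bigr)=0.6758\ldots$$
*Then every PhaseLift solution satisfies $z^\dagger\Sigma_zz=o_P(N^2)$ and $x^\dagger\Sigma x=o_P(N^2)$.*

The proof is in Appendix E.

## IV. Conclusion

For the models considered, S-AMP describes the zero-mean stationary point of the Gibbs free energy exactly when $\theta\le1$. For $\theta>1$, the individual variance parameters that S-AMP averages allow EP to find the signal by convex optimization.

We have not determined the limiting overlap above the threshold, nor whether the constant in Theorem 3 is sharp. Non-Gaussian priors, stationary points with non-zero mean, and noiseless observations with singular $C$ are not covered.

## Appendix A: Preliminaries

We use two published results.

- A Haar orthogonal rotation makes two independent bounded families of matrices with limiting distributions asymptotically free [17].
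- The norm of any polynomial in independent GOE matrices converges to the norm of the same polynomial in free semicircular variables [18].

### 1) A reference model

Given $A$ and $x/|x|$, the norm $|z|$ is a $\chi_K$ variable times $((N+O_P(\sqrt N))/K)^{1/2}$. By the local limit theorem for $\chi$ laws, our model is contiguous to the one in which $x$ is rescaled so that $|z|$ is an independent $\chi_N$ variable. It suffices to work in the latter model, which we realize as follows.

Take independent $\tilde A=\tilde UB$, $x_0\sim N(0,I_K)$ and $z\sim N(0,I_N)$, with $\tilde U$ Haar and independent of $B$. Draw $y$ from $z$, and put
$$\tilde z=\tilde Ax_0,\quad\rho=\frac{|z|}{|\tilde z|},\quad\xi=z-\rho\tilde z,\quad H=I-\frac{2\xi\xi^\dagger}{|\xi|^2},\quad A=H\tilde A,\quad x=\rho x_0.$$
Given $(B,x_0,z,\tilde z)$, the matrix $U=H\tilde U$ is uniform among the orthogonal matrices that map $Bx$ to $z$. So this is the desired model, and the direction of $\tilde z$ is uniform and independent of $(A,x,y)$.

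Note that $\rho\to1$, $|\xi|^2/N\to2$ and $\max_n|C_{nn}-1|\to0$. A tilde marks an object formed from $\tilde A$ and the same $y$. Let $\mathcal F_0$ be the $\sigma$-field generated by $(\tilde A,y)$, and let $\mathcal F$ be generated by $\mathcal F_0$ and all $|z_n|$.

### 2) Elementary bounds

Call an array $(u_n)$ *tame* if, for each $p$, $\langle|u_n|^p\rangle$ is bounded by a constant w.h.p. Its sum over any $\eta N$ indices is then $O(\sqrt\eta N)$, and its maximum is $o_P(N^\epsilon)$ for every $\epsilon>0$. "In measure" refers to the uniform measure on the indices.

Put $\lambda_n^0=1/s_n-1=\phi_n'(s_n)$ and $\Lambda_0=\operatorname{diag}(\lambda^0)$. The arrays $s_n$ and $1/s_n$ are tame. The first follows from Jensen's inequality, and the second from $\phi_n'(s_n)\le\phi_n(2)$ when $s_n\le1$. Define
$$M_\kappa=I+A^\dagger(\Lambda_0+\kappa I)A,\qquad\psi_y(\tau)=\phi_y(\tau)-\phi_y(s(y))-\phi_y'(s(y))(\tau-s(y))\ge0.$$
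With $\psi_n=\psi_{y_n}$ and $F_y=\sum_n(\phi_n(s_n)-\lambda^0_ns_n)$, we have
$$F(\Sigma)=F_y+\operatorname{tr}(M_0\Sigma)-\log\det\Sigma+\sum_n\psi_n([A\Sigma A^\dagger]_{nn}).\tag{11}$$
The matrices $M_\kappa$ and $\tilde M_\kappa$ agree as quadratic forms on the hyperplane $\{p:\xi^\dagger\tilde Ap=0\}$. Their difference has rank at most two and norm $o_P(N)$. Also $A^\dagger A=\tilde A^\dagger\tilde A$.

Let $F_*=\min F$. Since $F_*\le F(I)\le LN$ and $\phi_n\ge0$, the minimizer satisfies w.h.p.
$$\operatorname{tr}\Sigma+\|\log\Sigma\|_1\le LN,\qquad\langle\tau_n+|\log\tau_n|\rangle\le L.\tag{12}$$
The second bound uses Jensen's inequality in the form $\log(\tau_n/C_{nn})\ge[A(\log\Sigma)A^\dagger]_{nn}/C_{nn}$. The same bounds hold for the minimizer of $\tilde F$.

### 3) Alternating products

Let $X$ be a product whose factors alternate between two kinds: diagonal matrices whose entries are a bounded function of $(y_n,|z_n|)$, and continuous functions of $\tilde C$. Suppose that every factor has limiting normalized trace zero and that the second kind occurs. Then
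$$\langle X_{nn}^2\rangle\to0.\tag{13}$$
Indeed, as in [5], $\langle X_{nn}^2\rangle=E_S\operatorname{tr}(XSX^\dagger S)/N$ for an independent diagonal matrix $S$ of random signs. The word $XSX^\dagger S$ is again alternating and centred, so freeness applies. By truncation, one diagonal factor may be tame instead of bounded.

Let $a$ and $b$ be centred factors of the first and second kind, with limiting variables $\mathsf a$ and $\mathsf b$. Put $\vartheta=E\mathsf a^2E\mathsf b^2$. Let $E_1$ and $E_2$ be factors of the two kinds with limiting means $e_1$ and $e_2$. Centring from the middle outwards and applying (13) gives, in mean square over $n$,
$$[(ba)^i(E_2+bE_1b)(ab)^j]_{nn}\to\mathbf 1_{i=j}\,\vartheta^j(e_2+e_1E\mathsf b^2).\tag{14}$$

### 4) An operator inequality

We read $u^\dagger X^{-1}u$ as $+\infty$ when $u$ is outside the range of $X\succeq0$.

**Lemma 1.** *Let $t\ge0$ be bounded and $r\ge0$ be continuous, with $Et(Y)=Er(\mathsf c)=g>0$. Put $T=\operatorname{diag}(t(y_n))$, $R=r(C)$ and $\bar z=z/|z|$. Let $\beta_1=g/E[t(Y)Z^2]$ and $\beta_2=g/E[\mathsf c\,r(\mathsf c)]$. Then*
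$$g(T^{-1}+\tilde R^{-1})\succeq(1-o_P(1))I,$$
$$g(T^{-1}+R^{-1})\succeq(1-o_P(1))I+(\beta_1+\beta_2-1)\bar z\bar z^\dagger.$$

*Proof.* We prove the first bound for any two bounded positive semidefinite matrices in uniformly random relative position whose normalized traces tend to $g$. Pass to a subsequence along which both spectra converge, and fix $\epsilon>0$.

There are independent GOE matrices $X_1,X_2$ and continuous functions $f_1,f_2>0$, each with semicircle mean $g+\epsilon$, such that w.h.p. $f_i(X_i)$ dominates the $i$th matrix. To construct them, match eigenvectors in increasing order. Then shift the argument of the limiting quantile function slightly, extend it by the norm bound, and take a continuous majorant.

By [18], it remains to bound $\sum_if_i(X_i)^{-1}$ from below for free semicircular $X_i$. We argue in the free product space, in the manner of [19]. Let $P_i$ project onto the words that do not start with the letter $i$. The Cauchy–Schwarz inequality in the first letter gives $f_i(X_i)^{-1}\succeq P_i/(g+\epsilon)$. Since $P_1+P_2\succeq I$, the first bound follows.

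For the second bound, put $P=I-\bar z\bar z^\dagger$. Bounding the off-diagonal block gives
$$T\preceq(1+\epsilon)(\bar z^\dagger T\bar z)\bar z\bar z^\dagger+T',\qquad T'=PTP+\frac{PT\bar z\bar z^\dagger TP}{\epsilon\,\bar z^\dagger T\bar z},$$
and likewise for $R$. Here $\bar z^\dagger T\bar z\to g/\beta_1$ and $\bar z^\dagger R\bar z\to g/\beta_2$. Given $(B,x,z,y)$, the matrix $T'$ is fixed and the law of $R'$ is invariant under rotations of $\bar z^\perp$. Apply the first bound on $\bar z^\perp$ and let $\epsilon\to0$. ∎

### 5) Scalar parameters

For $g\in(0,1)$ choose $\delta_1,\delta_2>0$ such that
$$\mathsf t=\frac{\mathsf s}{1+\delta_1\mathsf s}\quad\text{and}\quad\mathsf r=\frac{\mathsf c}{1+\delta_2\mathsf c}$$
both have mean $g$. Use these functions in Lemma 1, and put $a=T/g-I$ and $b=\tilde R/g-I$. Then $\beta_i=g\delta_i/(1-g)$, and
$$\kappa:=1+\delta_1+\delta_2-\frac1g=\frac{1-g}g(\beta_1+\beta_2-1).$$
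Chebyshev's association inequality under the size-biased law of $\mathsf s$ gives
$$1/E\mathsf s^2\le\beta_1\le1/(1+E\mathsf a^2).$$
Both inequalities are strict unless $\mathsf s$ is constant, in which case $\beta_1=1$ and $\vartheta=0$. The analogous weak inequalities hold for $\beta_2$.

For $p,q\ge0$, we have $(1+p)^{-1}+(1+q)^{-1}\ge1$ if and only if $pq\le1$. This gives three facts.

- If $\kappa\ge0$, then $\vartheta<1$.
- If $\theta\le1$, then $\kappa>0$ for all $g$, and $\kappa\to0$ as $g\to1$.
- If $\theta>1$, then $\kappa<0$ for $g$ near $1$, because $\beta_1\to1/E\mathsf s^2$ and $\beta_2\to1/E\mathsf c^2$. Also $g\kappa\to P(\mathsf c>0)$ as $g\to0$. So $\kappa$ vanishes at some $g_*\in(0,1)$.

For $u=Ap$ we have $u^\dagger R^{-1}u\le|p|^2+\delta_2|u|^2$, and $T^{-1}=\Lambda_0+(1+\delta_1)I$. Lemma 1 therefore gives
$$\tilde M_0\succeq-(\kappa+o_P(1))A^\dagger A$$
for every $g$. It gives the same bound for $M_0$ when $\kappa\ge0$. Both matrices also dominate $I-A^\dagger A$. Taking $g$ near $1$ and forming convex combinations of these bounds, we obtain w.h.p.
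$$\begin{aligned}\theta\le1:&\quad M_\kappa,\tilde M_\kappa\succeq\gamma I\ \text{ for each fixed }\kappa>0,\\ \theta>1:&\quad\tilde M_0\succeq\gamma I,\end{aligned}\tag{15}$$
with a constant $\gamma>0$, which in the first case depends on $\kappa$.

**Lemma 2.** *Let $\theta\le1$ with $g$ arbitrary, or let $\theta>1$ with $g=g_*$. Put $G=\tilde M_\kappa^{-1}$. The diagonals of $\tilde AG\tilde A^\dagger$ and $AGA^\dagger$ differ from $(t_n)$ by $o_P(1)$ in mean square, and their reciprocals are tame. If $\theta\le1$, the same holds for $AM_\kappa^{-1}A^\dagger$.*

*Proof.* The matrix $\Gamma=\tilde AG\tilde A^\dagger$ is bounded by (15), and $\Gamma(I+(\Lambda_0+\kappa I)\tilde C)=\tilde C$. Since $\Lambda_0+\kappa I=T^{-1}+(\delta_2-1/g)I$, this is equivalent to $\Gamma T^{-1}(I-ab)=I+b$. Hence
$$\Gamma=(I+b)\sum_{j<k}(ab)^jT+\Gamma T^{-1}(ab)^kT.$$
By (13), the diagonal of the first term is asymptotically $(t_n)$. By (14), the trace norm of the second term is at most
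$$L\|T^{-1}\|_F\|(ab)^k\|_F\le L'N(\vartheta^{k/2}+o_P(1)).$$
Let $k\to\infty$. The other two matrices are bounded finite-rank perturbations of $\Gamma$.

Finally, $[AGA^\dagger]_{nn}\ge C_{nn}^2/[A\tilde M_\kappa A^\dagger]_{nn}$. The denominator equals $C_{nn}+\sum_m(\lambda_m^0+\kappa)[A\tilde A^\dagger]_{nm}^2$, which is tame by Jensen's inequality. The other cases are identical. ∎

## Appendix B: Proof of Theorem 1-a)

Let $\ell_i$ be the eigenvalues of $M_\kappa\Sigma$. Combining $F(\Sigma)\le F(M_\kappa^{-1})$ with (11), (12) and Lemma 2 gives
$$\sum_i(\ell_i-1-\log\ell_i)+\sum_n\psi_n(\tau_n)\le N\bigl(L\kappa+E\psi_Y(\mathsf t)\bigr)+o_P(N).$$
As $g\to1$, the bracket tends to zero by dominated convergence. It follows that
$$\langle\psi_n(\tau_n)\rangle\to0,\qquad\operatorname{tr}(M_0\Sigma)\le K+o_P(N).\tag{16}$$

Now fix $g_0$, with parameter $\kappa_0$. Put $G_0=M_{\kappa_0}^{-1}$ and $t_n'=[AG_0A^\dagger]_{nn}$. Given $\eta>0$, take $g$ so close to $1$ that $\kappa\le\kappa_0$ and w.h.p. at most $\eta N$ of the $\ell_i$ are below $1-\eta$. Since $G_0\preceq M_\kappa^{-1}$, the matrix $\Sigma-(1-\eta)G_0$ has at most $\eta N$ negative eigenvalues. As $G_0$ is bounded and $\eta$ is arbitrary, the negative part of $\Sigma-G_0$ has trace $o_P(N)$. In particular, $(\tau_n-t_n')_-$ is bounded and tends to zero in measure.

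Next, write
$$\operatorname{tr}(\Sigma-G_0)=\operatorname{tr}M_0(\Sigma-G_0)-\sum_n\lambda_n^0(\tau_n-t_n').$$
By (16), the first term is at most $\kappa_0N+o_P(N)$. The indices with $\lambda_n^0\ge0$ contribute at most $\sum_n\lambda^0_n(\tau_n-t'_n)_-=o_P(N)$.

If $\lambda_n^0<0$, then $\phi_n$ cannot be affine, because it is non-negative. So it is strictly convex, and (16) gives $\tau_n-s_n\to0$ in measure on these indices. On them we also have
$$|\lambda^0_n|(\tau_n-s_n)\le\psi_n(\tau_n)+\phi_n(s_n),$$
and $\phi_n(s_n)$ is tame. Their contribution is therefore at most $\sum_n|s_n-t_n'|+o_P(N)=(1-g_0)N+o_P(N)$.

Altogether,
$$\|\Sigma-G_0\|_1\le(\kappa_0+1-g_0)N+o_P(N).$$
Letting $g_0\to1$ gives $\|\Sigma\|=o_P(N)$ and $\langle|\tau_n-s_n|\rangle\to0$. Since $V_n=\sigma_{y_n}^{-1}(\tau_n)$ and $\sigma_{y_n}^{-1}(s_n)=1$, (8) follows. ∎

## Appendix C: Proof of Theorem 1-b)

Throughout, $g=g_*$. Thus $\kappa=0$, $\beta_1+\beta_2=1$, $\vartheta<1$ and $G=\tilde M_0^{-1}$. Put
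$$F_0=F_y+K+\log\det\tilde M_0.$$

We first show that $F_*$ exceeds $F_0$ by order $N$. We then show that mixing with a suitable matrix moves the free energy towards $F_0$ whenever the variances are close to an $\mathcal F_0$-measurable array. Both parts of (9) follow from these two facts.

### 1) An approximate null vector

Let $\nu_*(y,|z|)=\delta_1t(y)^2(1+\delta_1z^2)$. Note that $E[\nu_*|Y]=\mathsf s-\mathsf t$.

**Lemma 3.** *For each small $\eta>0$ there are a random vector $v$ and a function $\nu\ge0$ with $|\nu-\nu_*|\le\eta$ such that w.h.p.*
$$N/L\le|v|^2\le LN,\qquad|M_0v|\le\eta\sqrt N,$$
*where $L$ does not depend on $\eta$. Moreover $Av$ is tame, and for every tame $\mathcal F$-measurable array $\mu$,*
$$\bigl\langle\mu_n\bigl([Av]_n^2-\nu(y_n,|z_n|)\bigr)\bigr\rangle\to0.$$

*Proof.* Fix a large integer $k$ and define
$$u_1=(\beta_1(I+a)-I)z,\qquad u_2=(\beta_2(I+b)-I)\tilde z,\qquad p_j=(ba)^j(u_2+bu_1),$$
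$$w_1=\sum_{j\le k}p_j,\qquad w_2=u_1+a\sum_{j<k}p_j.$$
Then $w_1=u_2+bw_2$.

Given $\mathcal F$, the signs of the $z_n$ are independent and uniform, and $\tilde z\sim N(0,\tilde C)$ is independent of them. Our vectors are bounded linear images of $(z,x_0)$. Their quadratic forms with tame weights therefore concentrate around the conditional means. They are also tame: Khintchine's inequality bounds the mean $\ell_p$ norm by $O(N^{1/p})$, and the convex Poincaré inequality bounds its fluctuations by $O(1+\max_n|z_n|)$.

The choice of $\beta_i$ makes $z^\dagger u_1$ and $\tilde z^\dagger u_2$ of order $o_P(N)$. Together with (13), this gives $z^\dagger w_i=o_P(N)$ and $\tilde z^\dagger w_i=o_P(N)$. Thus $H$ exchanges $z$ and $\tilde z$ and fixes $w_1,w_2$, up to $o_P(1)$ multiples of $z$ and $\tilde z$. Below, $\approx$ means equality up to norm $o_P(\sqrt N)$.

Let $e_i=\lim|u_i|^2/N$ and $m_i=\beta_i^2/\delta_i=g\beta_i/(1-g)$. Since $\mathsf t^2(1+\delta_1\mathsf s)=\mathsf{st}$,
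$$e_1+m_1E\mathsf a^2=E[(1+\mathsf a)^2(\beta_1^2\mathsf s+m_1)]-1-m_1=\frac1{1-g}-1-m_1=m_2.$$
Symmetrically, $e_2+m_2E\mathsf b^2=m_1$. Hence $e_2+e_1E\mathsf b^2=(1-\vartheta)m_1$. By (13) and (14), the coordinates $z_n,[p_0]_n,\dots,[p_k]_n$ are asymptotically conditionally uncorrelated, and $[p_j]_n$ has conditional variance $(1-\vartheta)\vartheta^jm_1$. These statements hold in mean square over $n$.

Put $v=(1-g)v'$, where
$$v'=g^{-1}\tilde A^\dagger(I+\delta_2\tilde C)^{-1}(\beta_2\tilde z+w_2).$$
Then $\tilde Av'=(I+b)(\beta_2\tilde z+w_2)=\tilde z+w_1+w_2$. Consequently
$$Av'\approx z+w_1+w_2=(I+a)\Bigl(\beta_1z+\sum_{j<k}p_j\Bigr)+p_k=(I+a)(\beta_1z+w_1)-ap_k.\tag{17}$$
The middle expression gives the conditional variance
$$\nu=(1-g)^2\Bigl[(t/g)^2\bigl(\beta_1^2z^2+(1-\vartheta^k)m_1\bigr)+(1-\vartheta)\vartheta^km_1\Bigr].$$
This tends uniformly to $\nu_*$ as $k\to\infty$. The bounds on $|v|$ follow from $|Av|^2/N\to E\nu$ and $|w_2|^2/N\le m_2+o_P(1)$.

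Finally, $v'=\tilde A^\dagger[(\beta_2\tilde z+w_2)/g-\delta_2\tilde Av']$ and $\Lambda_0=T^{-1}+(\delta_2-1/g)I$. The last expression in (17) gives
$$H\Lambda_0Av'\approx(\beta_1\tilde z+w_1)/g+(\delta_2-1/g)\tilde Av'-HT^{-1}ap_k.$$
Insert both formulas into $M_0v'=v'+\tilde A^\dagger H\Lambda_0Av'$. Since $\beta_1+\beta_2=1$, the main terms cancel and $M_0v'\approx-A^\dagger T^{-1}ap_k$. The squared norm of this vector is at most $LN(\vartheta^k+o_P(1))$. ∎

### 2) A lower bound on the minimum

**Lemma 4.** *There is $c_0>0$ such that $F_*\ge F_0+c_0N$ w.h.p.*

*Proof.* The event $s(Y)>1$ has positive probability. On it, $\phi_Y$ is non-negative and has a negative slope at $s(Y)$, so it is strictly convex. By Egorov's theorem, there are a set $\mathcal Y$ of positive probability and a function $\omega(\epsilon)\to0$ such that
$$\psi_y(\tau)\ge2\epsilon|\tau-s(y)|-\epsilon\omega(\epsilon)\qquad(y\in\mathcal Y,\ \tau>0).$$
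Define
$$\mu(y,|z|)=\mathbf 1_{\mathcal Y}(y)\bigl(\mathbf 1_{z^2>s(y)}-P(Z^2>s(y)\mid Y=y)-\eta_0\bigr).$$
For small $\eta_0>0$ we have $|\mu|\le2$ and
$$E[\mu(\mathsf t-\mathsf s)]=\eta_0E[\mathbf 1_{\mathcal Y}(\mathsf s-\mathsf t)]>0,$$
$$E[\mu\nu_*]=\delta_1^2E[\mathbf 1_{\mathcal Y}\mathsf t^2(Z^2-\mathsf s)_+]-\eta_0E[\mathbf 1_{\mathcal Y}(\mathsf s-\mathsf t)]>0.\tag{18}$$
Put $\mu_n=\mu(y_n,|z_n|)$ and $M'=M_0+\epsilon A^\dagger\operatorname{diag}(\mu_n)A$.

By (15) and interlacing, all eigenvalues of $M_0$ except the smallest are at least $\gamma$. By Lemma 3, the smallest tends to zero, and its unit eigenvector is within $O(\eta)$ of $\pm v/|v|$. By (18), the form $A^\dagger\operatorname{diag}(\mu_n)A$ on this eigenvector is bounded below by a positive constant. A Schur complement now shows that $M'\succeq c'\epsilon I$ w.h.p., for some $c'>0$ and every small fixed $\epsilon$.

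By (11), and because $\operatorname{tr}(M'\Sigma)-\log\det\Sigma\ge K+\log\det M'$,
$$F_*\ge F_y+K+\log\det M'-\epsilon\sum_n\mu_ns_n-\epsilon\omega(\epsilon)N.$$
The positive definite matrices $M'$ and $\tilde M'$ agree on a hyperplane, so their log-determinants differ by $O(\log N)$. By (15) and Lemma 2,
$$\log\det\tilde M'=\log\det\tilde M_0+\epsilon\sum_n\mu_nt_n+O(\epsilon^2N)+o_P(N).$$
Hence $(F_*-F_0)/N\ge\epsilon E[\mu(\mathsf t-\mathsf s)]-o(\epsilon)-o_P(1)$. Choose $\epsilon$ small. ∎

### 3) A descent direction

For $\Sigma\succ0$ and a positive array $\tau$, put
$$J(\Sigma,\tau)=\operatorname{tr}\Sigma-\log\det\Sigma+\sum_n\phi_n(\tau_n).$$
With $v$ from Lemma 3, let
$$\Sigma^0=G+vv^\dagger,\qquad\tau^0_n=[A\Sigma^0A^\dagger]_{nn},\qquad\bar\tau_n=t_n+E[\nu|Y=y_n].$$
Then $|\bar\tau_n-s_n|\le\eta$ and $\bar\tau_n\geq t_n$. By Lemmas 2 and 3, $\tau_n^0$ and $1/\tau^0_n$ are tame. The $z_n$ are independent given $\mathcal F_0$, so these lemmas also give
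$$\langle\mu_n(\tau_n^0-\bar\tau_n)\rangle\to0\quad\text{for every tame }\mathcal F_0\text{-measurable }\mu.\tag{19}$$

We have $\operatorname{tr}(M_0\Sigma^0)\le K+L\eta N+o_P(N)$ and $\det\Sigma^0\ge\det G$. Expanding $J$ as in (11) and using (19) with $\mu=\lambda^0$ gives
$$J(\Sigma^0,\bar\tau)\le F_0+L\eta N+\sum_n\psi_n(\bar\tau_n)+o_P(N).$$
By dominated convergence, we can fix $\eta$ so that w.h.p.
$$J(\Sigma^0,\bar\tau)\le F_0+c_0N/4.\tag{20}$$

**Lemma 5.** *There are $\epsilon,\zeta>0$ with the following property. For any $\mathcal F_0$-measurable array $\tau'\in[0,\infty]^N$, w.h.p. every pair $(\Sigma,\tau)$ with $\langle|\log\tau_n|\rangle\le L$ and $\langle\mathrm d(\tau_n,\tau_n')\rangle\le\zeta$ satisfies*
$$J\bigl((1-\epsilon)\Sigma+\epsilon\Sigma^0,\ (1-\epsilon)\tau+\epsilon\tau^0\bigr)\le(1-\epsilon)J(\Sigma,\tau)+\epsilon(F_*-c_0N/2).$$

*Proof.* Put
$$D_n=\epsilon^{-1}\bigl[\phi_n((1-\epsilon)\tau_n+\epsilon\tau_n^0)-(1-\epsilon)\phi_n(\tau_n)\bigr].$$
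By convexity of $\operatorname{tr}-\log\det$, (20) and Lemma 4, it suffices to show $\langle D_n\rangle\le\langle\phi_n(\bar\tau_n)\rangle+c_0/4$.

Convexity gives $D_n\le\phi_n(\tau_n^0)$, and this bound is tame. Let
$$\mathcal N'=\{n:h(y_n)\le\ell,\ 1/\ell\le\tau_n'\le\ell\}.$$
For large $\ell$ and then small $\zeta$, the complement of $\mathcal N'$ has small density. It thus contributes at most $c_0/8$ to $\langle D_n\rangle$. Fix such an $\ell$.

The array $\mu_n=\phi_n'(\tau_n')\mathbf 1_{n\in\mathcal N'}$ is $\mathcal F_0$-measurable, and it is bounded by (7) and convexity. Each $\phi_y'$ is uniformly continuous on compact subsets of $(0,\infty)$. Therefore, as $\epsilon,\zeta\to0$, the difference between $D_n$ and
$$\phi_n(\tau_n')+\mu_n(\tau_n^0-\tau_n')\le\phi_n(\bar\tau_n)+\mu_n(\tau^0_n-\bar\tau_n)$$
tends to zero in measure on $\mathcal N'$, uniformly over admissible $\tau$. The excess of $D_n$ over the right side is dominated by the tame array $\phi_n(\tau_n^0)+|\mu_n|(\tau_n^0+\bar\tau_n)$. Its average is thus at most $c_0/16$ for small $\epsilon$ and $\zeta$. Now apply (19). ∎

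### 4) Removing the reflection

Since $A=H\tilde A$ and $A^\dagger\xi=-\tilde A^\dagger\xi$, every $\Sigma\succeq0$ satisfies
$$\Bigl|[A\Sigma A^\dagger]_{nn}^{1/2}-[\tilde A\Sigma\tilde A^\dagger]_{nn}^{1/2}\Bigr|\le\frac{2|\xi_n|}{|\xi|^2}(\xi^\dagger A\Sigma A^\dagger\xi)^{1/2}.\tag{21}$$

**Lemma 6.** *For each $\omega>0$ there is $\zeta>0$ such that w.h.p. $F_*\le J(\Sigma,\tau)+\omega N$ for all pairs satisfying*
$$\bigl|\tau_n^{1/2}-[A\Sigma A^\dagger]_{nn}^{1/2}\bigr|\le\zeta|\xi_n|\quad\text{for every }n.$$
*The same holds with $\tilde F_*$ and $\tilde A$.*

*Proof.* Test $F$ with $(1-\eta)\Sigma+\eta I$, where $\eta<1/2$. This replacement does not increase $\operatorname{tr}-\log\det$. Let $\tau_n''$ be the resulting variances. For $\zeta\le\eta$ and $C_{nn}\in[1/2,2]$,
$$\eta/2\le\tau_n''\le(1-\eta/2)\tau_n+(\eta/2)(4+6\xi_n^2).$$
If $\zeta|\xi_n|\le\eta/2$, we also have $\tau_n''\ge(1-2\eta)\tau_n+2\eta/8$.

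A convex function on an interval is largest at an endpoint. Using $\phi_n\ge0$, we get
$$\phi_n(\tau_n'')\le\phi_n(\tau_n)+2\eta\bigl[\phi_n(1/8)+\phi_n(4+6\xi_n^2)\bigr]+\phi_n(\eta/2)\mathbf 1_{\zeta|\xi_n|>\eta/2}.$$
The added arrays are tame. Choose first $\eta$ and then $\zeta$ small. ∎

### 5) Completion of the proof

*Cavity precisions.* Extend $\sigma_y$ by $\infty$ to the left of its domain and by $0$ at $+\infty$. It is then continuous from $[-\infty,\infty]$ to $[0,\infty]$. Take $\epsilon,\zeta$ from Lemma 5.

By compactness and the law of large numbers, there are $\Delta>0$ and a finite set $\mathcal V$ with the following property w.h.p. If $\langle\mathrm d(V_n,V)\rangle<\Delta$ for some $V$, then $\langle\mathrm d(\tau_n,\sigma_{y_n}(V'))\rangle\le\zeta$ for some $V'\in\mathcal V$. Lemma 5, applied to the minimizer of $F$ and these finitely many arrays, would then give $F_*\le F_*-\epsilon c_0N/2$. This contradiction proves the second bound in (9).

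*Overlap.* The minimizer $\tilde\Sigma$ of $\tilde F$ and its variances $\tilde\tau$ are $\mathcal F_0$-measurable. Conditional expectations and (12) give $\xi^\dagger\tilde A\tilde\Sigma\tilde A^\dagger\xi=o_P(N^2)$.

Apply Lemma 5 to $(\tilde\Sigma,\tilde\tau)$ with $\tau'=\tilde\tau$. By (21), the resulting mixed pair satisfies the hypothesis of Lemma 6 for every fixed tolerance. Hence
$$F_*\le(1-\epsilon)\tilde F_*+\epsilon(F_*-c_0N/2)+o_P(N).$$
So there is $c_1>0$ such that w.h.p.
$$F_*\le\tilde F_*-c_1N.\tag{22}$$

Now let $\Sigma$ minimize $F$. The direction of $\tilde z$ is uniform and independent of $(A,y)$, so $\tilde z^\dagger\Sigma_z\tilde z=O_P(N)$. Take $\zeta$ from Lemma 6 with $\omega=c_1/2$. If $z^\dagger\Sigma_zz\le\zeta^2N^2/2$, then (21) and Lemma 6 give $\tilde F_*\le F_*+c_1N/2$. This contradicts (22) and proves the first bound in (9). ∎

## Appendix D: Proof of Theorem 2

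In terms of $\Sigma_z$, program (10) is equivalent to
$$\mathcal E(C)=\min\bigl\{2\,\mathrm{KL}(N(0,\Sigma_z)\,\|\,N(0,C)):\ [\Sigma_z]_{nn}=y_n^2\bigr\}.$$

### 1) Reduction to a noisy channel

Fix $0<\epsilon<\min(c_-,1)$, and put $\beta=\sqrt{1-\epsilon}$ and $C'=(C-\epsilon I)/\beta^2$. Realize $z=\beta z'+\sqrt\epsilon W$, with $z'\sim N(0,C')$ and $W$ standard normal. The model $y_n=|\beta z_n'+\sqrt\epsilon W_n|$ satisfies Assumptions 1 and 2. It has $s'(y)=\beta^2y^2+\epsilon$, so its parameter (1) equals $2\operatorname{Var}(\mathsf c)$.

Let $\mathsf P$ be the joint law of $(z',z)$ given $C$. Minimize $2\,\mathrm{KL}(\mathsf Q\|\mathsf P)$ over centred Gaussian laws $\mathsf Q$ with $E_{\mathsf Q}z_n^2=y_n^2$.

Conditioning on $z$ shows that the minimum is $\mathcal E(C)$. It also shows that $d\mathsf Q/d\mathsf P\propto\exp(-\sum_n\lambda_nz_n^2/2)$ at the optimum.

Conditioning on $z'$ shows that the optimal kernel from $z'$ to $z$ acts coordinatewise. If $E_{\mathsf Q}z_n'^2=\tau$, coordinate $n$ costs, up to a function of $y_n$,
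$$\min_{|\varrho|<1}\Bigl[\frac{y_n^2-2\beta\varrho y_n\sqrt\tau+\beta^2\tau}\epsilon-\log(1-\varrho^2)\Bigr].\tag{23}$$
This equals $\phi_n(\tau)$ for the noisy channel, up to a function of $y_n$. Indeed, writing the likelihood as a sum over the sign turns (5) into a minimum over joint laws of $(z_n',\pm y_n)$. For a given value of $\varrho=E[\pm z_n']/\sqrt\tau$, the entropy is largest for a uniform sign and conditionally Gaussian $z'_n$ with variance $\tau(1-\varrho^2)$. This gives (23).

Thus $\mathcal E(C)$ equals the noisy minimum up to a term depending only on $y$. The $z'$-marginal of $\mathsf Q$ is the noisy stationary point.

The marginal of $(z_n',z_n)$ is proportional to $e^{-V_n'z_n'^2/2}N(z_n;\beta z_n',\epsilon)e^{-\lambda_nz_n^2/2}$. Integrating out either variable shows that the two cavity precisions are related by
$$V_n=V_n'/(\beta^2+\epsilon V_n').$$
This map is a homeomorphism from $[-\beta^2/\epsilon,\infty]$ onto $[-\infty,1/\epsilon]$, and it fixes $1$. So both assertions about cavity precisions follow from Theorem 1.

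Under $\mathsf Q$, the vector $z'$ equals $\beta C'C^{-1}z$ plus independent noise. The matrix $\beta C'C^{-1}$ has a bounded inverse. Hence $\|\Sigma_z\|\le L\|\Sigma_{z'}\|$, which completes (8).

### 2) The overlap

Let $\theta>1$. By contiguity, (22) also holds in the original model, with the reflection built from an independent uniform direction. Thus w.h.p.
$$\mathcal E(C)\le\mathcal E(\tilde C)-c_1N,\tag{24}$$
where $\tilde C$ is a uniform rotation of $BB^\dagger$ given $(B,y)$.

Suppose that $z^\dagger\Sigma_zz\le\zeta^2N^2$. Let $H$ be the reflection in $\xi=z-\check z$, where $\check z$ has norm $|z|$ and an independent uniform direction. Put $\hat C=HCH$ and $\hat\Sigma=H\Sigma_zH$. As in (21),
$$|\hat\Sigma_{nn}^{1/2}-y_n|\le2\zeta|\xi_n|.$$

Rescale the rows of $\hat\Sigma^{1/2}$ to have norms $y_n$. This changes the factor by $O(\zeta\sqrt N)$ in Frobenius norm, and so changes the trace term by $O(\zeta N)$. It increases $-\log\det$ by at most
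$$2\sum_n\log(1+2\zeta|\xi_n|/y_n)\le2\sum_n(2\zeta|\xi_n|/y_n)^{1/2}\le L\sqrt\zeta N.$$
Hence $\mathcal E(\hat C)\le\mathcal E(C)+L\sqrt\zeta N$.

Given $(B,y)$, both $\hat C$ and $\tilde C$ are uniform rotations of $BB^\dagger$. The map $O\mapsto\mathcal E(OBB^\dagger O^\dagger)$ is $LN$-Lipschitz in Frobenius norm, because every feasible matrix has trace $|y|^2$. The Poincaré inequality on $SO(N)$ gives $\mathcal E(\hat C)-\mathcal E(\tilde C)=O_P(\sqrt N)$. For small $\zeta$ this contradicts (24). ∎

## Appendix E: Proof of Theorem 3

The reference model, (13), (14) and Lemma 1 do not use Assumption 2. Since $\alpha<1$, w.h.p. $C$ has a bounded inverse. A PhaseLift solution is supported on the row space of $A$, so
$$\operatorname{tr}\Sigma=\operatorname{tr}(C^{-1}\Sigma_z),\qquad x^\dagger\Sigma x=z^\dagger C^{-1}\Sigma_zC^{-1}z.$$

### 1) Parameters

For a large $\ell$, put $\mathsf u=\min(|Z|,\ell)$ and $\Omega=E\mathsf u^2/(E\mathsf u)^2$. Then $\Omega\to\pi/2$ as $\ell\to\infty$. Let $\varrho$ be the positive root of
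$$\alpha(1-2\varrho+\Omega\varrho^2)=1.$$
Put $g=\varrho(1-\alpha+\alpha\varrho)$ and $\delta=(1-\varrho)/g$.

Since $\alpha(1-\varrho)^2<1$, the Marchenko–Pastur equation shows that $1+\delta\mathsf c$ is bounded away from zero and that $E(1+\delta\mathsf c)^{-1}=\varrho$. For $\mathsf r=\mathsf c/(1+\delta\mathsf c)$ and $\mathsf b=\mathsf r/g-1$, this identity and its derivative give
$$E\mathsf r=g,\qquad E[\mathsf{cr}]=g(1+\alpha\varrho),\qquad E\mathsf b^2=\frac{\alpha\varrho^2}{1-\alpha(1-\varrho)^2}.$$
Take $\mathsf t=g\mathsf u/E\mathsf u$ and $\mathsf a=\mathsf t/g-1$. Then $E\mathsf a^2=\Omega-1$, so $\vartheta=1$.

As $\ell\to\infty$,
$$\beta_1+\beta_2-1\to\frac1{1+\alpha\varrho}-\frac12.$$
This limit is positive exactly when $\varrho<1/\alpha$, that is, when $\alpha^2-3\alpha+\pi/2>0$. This is the hypothesis of the theorem.

### 2) Lower bound

Let $p=(I-\bar z\bar z^\dagger)C^{-1}\bar z$. In the proof of Lemma 1, fix $\epsilon$ so small that the coefficient of $\bar z\bar z^\dagger$ remains positive. Then replace $R'$ by $(R'^{-1}-\eta pp^\dagger)^{-1}$ on $\bar z^\perp$. For small $\eta$ this matrix is bounded, has the same limiting normalized trace, and is still conditionally invariant. We obtain
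$$T^{-1}+R^{-1}\succeq(1/g-o_P(1))I+c'(\bar z\bar z^\dagger+pp^\dagger),$$
with $c'>0$ independent of $\ell$ for large $\ell$.

Now $C^{-1}=R^{-1}-\delta I$, and $gE[Z^2/\mathsf t]\to2/\pi$ as $\ell\to\infty$. Hence every feasible $\Sigma_z$ satisfies
$$\frac{\operatorname{tr}(C^{-1}\Sigma_z)}N\ge\frac{1-2/\pi}g-\delta+\frac{c'}N(\bar z^\dagger\Sigma_z\bar z+p^\dagger\Sigma_zp)-o_\ell(1)-o_P(1).\tag{25}$$

### 3) Upper bound

Put $a=T/g-I$, $b=R/g-I$ and $X=k^{-1/2}\sum_{j=1}^k(ba)^j$. Since $R-\tilde R$ has rank at most two, (13) and (14) apply. They give $[XX^\dagger]_{nn}\to1$ in mean square and $\|X-baX\|_F^2/N\to2/k$.

The matrix $Q=(I+a)X/\sqrt\Omega$ therefore has squared row norms asymptotic to $\min(y_n,\ell)^2/E\mathsf u^2$. It equals $(I+b)aX/\sqrt\Omega$ up to Frobenius norm $O(\sqrt{N/k})$. By (13),
$$\frac{\operatorname{tr}(Q^\dagger C^{-1}Q)}N=\frac{\operatorname{tr}(X^\dagger a(I+b)aX)}{Ng\Omega}-\delta+O(k^{-1/2})+o_P(1)=\frac{1-1/\Omega}g-\delta+O(k^{-1/2})+o_P(1).$$

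Rescaling the rows of $Q$ to have norms $y_n$ changes this value by $o_\ell(1)+o_P(1)$ and makes $QQ^\dagger$ feasible. Compare with (25), and let $k\to\infty$ and then $\ell\to\infty$. Every minimizer satisfies
$$\bar z^\dagger\Sigma_z\bar z+p^\dagger\Sigma_zp=o_P(N).$$
Since $C^{-1}\bar z$ is the sum of $p$ and a bounded multiple of $\bar z$, both assertions follow. ∎
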